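# The Query Cost of Benign Overfitting with Black-Box Quantum Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local-Global kernels of Tomasi, Anthoine and Kadri obtain benign overfitting by running an $s$-qubit encoding circuit $q$ times in parallel. The construction treats that circuit as a black box. We ask how few calls any black-box construction can make, allowing entanglement, adaptivity, and inverse and controlled calls. We study the cosine kernel with uniform inputs in fixed dimension $d$ and bounded, nondegenerate label noise. Predictions are read from an observable of norm at most $B$, where $B$ is at least a constant depending on $d$. Training error and excess risk can both vanish, for all encodings that prepare the angle-encoded state up to an isometry, if and only if

$$\min\Big\{q^2,\ \big(q+q^2/2^s\big)\log B\Big\}\gg n^{2/d}.$$

For bounded $B$ the threshold is $q\gg\min\{n^{2/d},\,2^{s/2}n^{1/d}\}$. Parallel copies are therefore optimal when $2^s\ge q$, and can be beaten quadratically when $s$ is fixed. For $d\ge3$, ridgeless regression with a Local-Global kernel reaches this bounded-$B$ threshold within a factor $\log n$ while interpolating exactly.

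## 1 Introduction

Quantum kernel methods encode each input as a quantum state and compare states through their overlap (Havlíček et al., 2019; Schuld and Killoran, 2019). On many qubits the overlaps are often tiny, and the resulting predictor memorizes its sample (Thanasilp et al., 2024). Memorization need not damage prediction, however. This is the phenomenon of benign overfitting (Bartlett et al., 2020). In fixed dimension it can be arranged by adding a narrow spike to a smooth kernel (Haas et al., 2023).

Tomasi et al. (2026) found a quantum way to produce the spike. From a circuit $V(x)$ with fidelity kernel $k$, they form $V(x)^{\otimes q}$ and regress with $k+\lambda k^q$. For the cosine kernel and a bounded input density, they prove consistency when $q\gtrsim n^{\xi}\log n$ with $\xi>4/d$. Their construction needs no bandwidth parameter and no knowledge of the gates inside $V(x)$.

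A tensor power is only one way to spend $q$ calls to a black box. Its spike has width $q^{-1/2}$, whereas phase estimation and amplitude amplification suggest that width $q^{-1}$ might be available. We determine when it is.

**Contributions.** Write $D=2^s$, and define

$$\Lambda=q+\frac{q^2}{D},\qquad W=\min\big\{q,\ \sqrt{\Lambda\log B}\big\}. \tag{1}$$

The first two results concern the cosine kernel with uniform inputs and bounded noise of positive variance.

- **A lower bound for all black-box embeddings.** We construct a random encoding whose kernel is exactly the cosine kernel. With probability close to one, every observable of norm at most $B$ whose training error is below a quarter of the noise variance has excess risk $\Omega(n/W^d)$ (Theorem 3.3). The observable may depend on both the sample and the encoding.
- **A matching construction.** For $B$ at least a constant, training error $O(n/W^d)$ and excess risk $O(1/n+n/W^d)$ are attainable (Theorem 3.4). This gives a threshold with no logarithmic gap (Corollary 3.5).
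- **Exact interpolation for arbitrary encodings.** Under a small-ball condition with exponent $\beta>2$, ridgeless Local-Global regression interpolates and is consistent once $q\gg\min\{n^{2/\beta},2^{s/2}n^{1/\beta}\}\log n$ (Theorem 3.6). For the fixed cosine encoding of Tomasi et al. with $\beta>2$, this divides their exponent by four.

## 2 Background

### 2.1 Regression and Benign Overfitting

We observe $y_i=f^\star(x_i)+\varepsilon_i$ for $i\le n$, with $x_i$ i.i.d. from $\mu$. The noise variables are i.i.d., independent of the inputs, centered, bounded by $1$, and of variance $\sigma^2>0$. The target lies in the unit ball of the reproducing kernel Hilbert space $\mathcal H_k$. The training error and excess risk of a predictor are

$$\widehat{\mathcal L}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \mathcal E(f)=\|f-f^\star\|_{L^2(\mu)}^2 .$$

A sequence of estimators *overfits benignly* if both tend to zero in probability. We say *exact interpolation* when $\widehat{\mathcal L}=0$. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$, and logarithms are natural.

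### 2.2 Encodings and Their Kernels

An *encoding* is a measurable map $x\mapsto V(x)\in\mathrm U(D)$. It defines

$$|\psi_x\rangle=V(x)|0^s\rangle,\qquad \rho_x=|\psi_x\rangle\langle\psi_x|,\qquad k(x,z)=\operatorname{Tr}[\rho_x\rho_z].$$

Each $u\in\mathcal H_k$ can be written as $\operatorname{Tr}[M\rho_x]$ with $M$ Hermitian and $\|M\|\le\|M\|_{\rm HS}=\|u\|_k$.

In the **cosine setting**, $\mu$ is uniform on $[0,2\pi)^d$ and $V$ is a *hidden angle encoding*. This means that for some isometry $J:\mathbb C^{2^d}\to\mathbb C^D$,

$$|\psi_x\rangle=J\bigotimes_{j=1}^d\big(\cos x^{(j)}|0\rangle-i\sin x^{(j)}|1\rangle\big).$$

All these encodings have the kernel $k(x,z)=\prod_j\cos^2(x^{(j)}-z^{(j)})$, so the theorem of Tomasi et al. applies to each of them. The space $\mathcal H_k$ consists of the real trigonometric polynomials with frequencies in $\{0,\pm2\}^d$.

## 3 Benign Overfitting with Black-Box Embeddings

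### 3.1 Black-Box Embeddings

**Definition 3.1.** A *$q$-query embedding* is a unitary circuit on a finite-dimensional workspace, started in a fixed state, with at most $q$ slots for an unknown $V\in\mathrm U(D)$. Each slot applies $V$, $V^\dagger$, $\overline V$ or $V^\top$, possibly controlled. The other gates may depend on $k$, $\mu$ and the classical sample, but not otherwise on the encoding. Its output is denoted by $\Phi_V$. A Hermitian observable $M$ defines the predictor

$$f_M(x)=\langle\Phi_{V(x)}|M|\Phi_{V(x)}\rangle .$$

The observable may depend on everything, including the encoding.

Mixed states and intermediate measurements are covered by purification. The separable construction of Tomasi et al. is $\Phi_V=(V|0^s\rangle)^{\otimes q}$. A kernel machine $\sum_i\alpha_i\operatorname{Tr}[\sigma_{x_i}\sigma_x]$ built on black-box states $\sigma_x$ is also of this form, with $\|M\|\le\|\alpha\|_1$. The norm of $M$ is the usual proxy for measurement cost, since $O(\|M\|^2)$ shots estimate $f_M(x)$ to constant accuracy.

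### 3.2 Gaussian Global Encoding

When $q>D$ we replace the tensor power by a superposition of random Fourier features. Let $\gamma$ be the standard Gaussian measure on Hermitian $D\times D$ matrices with the Hilbert-Schmidt inner product. For an absolute constant $C_0$, the standard norm and concentration bounds are

$$\mathbb E_\gamma\|G\|\le C_0\sqrt D,\qquad \gamma\big(\|G\|>C_0\sqrt D+t\big)\le e^{-t^2/2}. \tag{2}$$

Let $\nu_R$ be $\gamma$ conditioned on $\|G\|\le R$. For $T>0$, define the unit vector $\Theta_V\in L^2(\nu_R)$ by

$$\Theta_V(G)=\exp\big(iT\langle0^s|V^\dagger GV|0^s\rangle\big).$$

Without the conditioning, the overlap of $\Theta_{V(x)}$ and $\Theta_{V(z)}$ would be

$$e^{-T^2\|\rho_x-\rho_z\|_{\rm HS}^2/2}=e^{-T^2(1-k(x,z))}. \tag{3}$$

This spike is as narrow as that of about $T^2$ parallel copies. The next lemma produces it with about $T\sqrt D$ calls.

### 3.3 Quantum Circuit Implementation

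We use Hamiltonian simulation in the following form (Low and Chuang, 2019; Gilyén et al., 2019). Suppose a unitary has a Hermitian matrix $A$ as its top-left block. Then $O(t+\log(1/\epsilon))$ controlled uses of that unitary and its inverse give a unitary whose top-left block is within $\epsilon$ of $e^{itA}$. The other gates do not depend on $A$.

**Lemma 3.2.** For $T,R>0$ and $0<\epsilon<1/2$, there is an embedding $\Gamma_V$ with $O(TR+\log(1/\epsilon))$ queries such that $\|\Gamma_V-\Theta_V\otimes|0\rangle\|\le\epsilon$ for all $V$. Here the workspace is identified, independently of $V$, with a subspace of $L^2(\nu_R)$ tensored with an ancilla register.

*Proof.* Partition $\{\|G\|\le R\}$ into finitely many cells of operator-norm diameter at most $\epsilon/(2T)$, and discard the null cells. Pick $G_a$ in cell $a$, and identify $|a\rangle$ with the normalized indicator of that cell. Prepare $\sum_a\sqrt{\nu_R(a)}|a\rangle$ and define the unitary

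$$S=\sum_a|a\rangle\langle a|\otimes\begin{pmatrix}G_a/R&\sqrt{I-G_a^2/R^2}\\ \sqrt{I-G_a^2/R^2}&-G_a/R\end{pmatrix}.$$

The top-left block of $V^\dagger SV$ is diagonal, with entries $\langle0^s|V^\dagger G_aV|0^s\rangle/R$. Simulate it for time $TR$ with error $\epsilon^2/8$. The output is within $\epsilon/2$ of the exactly evolved state, and that state is within $\epsilon/2$ of $\Theta_V\otimes|0\rangle$. ∎

### 3.4 Theoretical Analysis

Our main result is the lower bound.

**Theorem 3.3 (Lower bound).** Consider the cosine setting with $s\ge\max\{d,2\}$. There is a random hidden angle encoding, independent of the sample and with law depending only on $(d,s)$, that has the following property.

Let $\delta\in(0,1)$, $q\ge1$, $B\ge2$ and $n\ge n_0$, and take any $q$-query embedding. With probability at least $1-\delta$ over the sample and the encoding, every observable $M$ satisfies

$$\|M\|\le B\ \text{ and }\ \widehat{\mathcal L}(f_M)\le\frac{\sigma^2}{4}\quad\Longrightarrow\quad\mathcal E(f_M)\ge c\,\frac{n}{W^d}.$$

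The constants $c>0$ and $n_0$ depend only on $(d,\sigma,\delta)$.

**Theorem 3.4 (Matching upper bound).** Consider the cosine setting. There are constants $B_0$ and $C$, depending only on $d$, such that the following holds. For all $s\ge d$ and $q\ge2$, there is a sample-independent $q$-query embedding for which every hidden angle encoding, every $B\ge B_0$ and every $n$ admit a sample-dependent observable $M$ with

$$\|M\|\le B,\qquad\mathbb E\,\widehat{\mathcal L}(f_M)\le C\frac n{W^d},\qquad\mathbb E\,\mathcal E(f_M)\le C\Big(\frac1n+\frac n{W^d}\Big).$$

When $q\le D$, the embedding is $(V|0^s\rangle)^{\otimes q}$.

**Corollary 3.5 (Threshold).** Fix $d$ and the noise law in the cosine setting. Let $s\ge\max\{d,2\}$, $q\ge2$ and $B\ge B_0$ vary arbitrarily with $n$. Benign overfitting with $q$-query embeddings and observables of norm at most $B$ is possible, uniformly over hidden angle encodings, if and only if $W^d\gg n$. Equivalently,

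$$q\gg\max\Big\{n^{1/d},\ \min\Big\{\frac{n^{2/d}}{\log B},\ n^{1/d}\sqrt{\frac{2^s}{\log B}}\Big\}\Big\}.$$

*Proof.* Sufficiency is Theorem 3.4. Suppose $W^d=O(n)$ along a subsequence, and apply Theorem 3.3 with $\delta=1/2$. For each large $n$ in the subsequence, some encoding makes one of the two errors exceed a fixed positive constant with probability at least $1/2$. The second form follows by solving (1) for $q$. ∎

The estimator of Theorem 3.4 is designed for the cosine kernel, and its training error vanishes only in the limit. The next result returns to ridgeless regression and allows any encoding.

**Theorem 3.6 (Exact interpolation).** Let the encoding, $s$ and $\mu$ vary with $n$. Assume that for fixed $C_\mu$ and $\beta>2$,

$$\mu\{x:1-k(x,z)\le r^2\}\le C_\mu r^\beta\qquad\text{for all }z\text{ and }r>0. \tag{4}$$

Let $Q=Q_n$ be integers with $\theta:=n(\log n/Q)^{\beta/2}\to0$, and set $\lambda=\sqrt n+n\theta$. There is an embedding, depending only on $(n,s,Q)$ and making

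$$O\Big(\min\big\{Q,\sqrt{Q(D+\log n)}\big\}\Big)$$

queries, whose fidelity kernel $\kappa$ has the following property. The ridgeless estimator $\hat f$ for $k+\lambda\kappa$ interpolates exactly with probability tending to one, and

$$\mathcal E(\hat f)=O_{\mathbb P}(n^{-1/2}+\theta).$$

With one further query for the local part, $\hat f$ is represented by an observable of norm $O_{\mathbb P}(\sqrt n)$. The implied constants depend only on $(C_\mu,\beta)$.

**Sketch of proof.** For the lower bound, we let the state move in a random direction as $x$ varies. The output $\Phi_V$ is a polynomial of degree $q$ on $\mathrm U(D)$, so its squared derivatives, summed over all directions, have mean $O(q(D+q))$. The state can move in about $2D$ directions, and the circuit cannot favor the relevant one. That direction therefore receives only $O(\Lambda)$.

A derivative bound is too weak when $B$ is large. We strengthen it to a sub-Gaussian bound, with variance proxy $O(\Lambda)$, on the whole Fourier spectrum of $x\mapsto\Phi_{V(x)}$. An observable of norm $B$ can then use frequencies only up to order $W$. Fitting $n$ noise values with $O(W^d)$ frequencies costs excess risk of order $n/W^d$.

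For the upper bound, the observable reweights the spectrum so that it is spread evenly up to frequency $W$. It then places a spike at each isolated training point. For Theorem 3.6, we split the exponent $Q$ among the neighbors of each training point, which controls the inverse Gram matrix even when spikes overlap. Appendices A to E contain the proofs.

**Comparison with earlier work.** For the cosine kernel and an $L^p$ density on a bounded domain, Hölder's inequality gives (4) with $\beta=d(1-1/p)$. Tomasi et al. (2026, Theorem 3.2) require an exponent larger than $4/\beta$ and prove no lower bound. For fixed $s$ and $\beta>2$, Theorem 3.6 needs only $q\gg n^{1/\beta}\log n$, with a different global kernel and a larger weight. Peters and Schuld (2023) analyze benign overfitting for specified encoding Hamiltonians and equally spaced inputs. Gil-Fuster et al. (2026) study the query cost of evaluating a kernel model that has already been trained.

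The closest query bound we know is due to van Apeldoorn et al. (2023). They show that $\ell_\infty$ tomography from a preparation unitary costs $\min\{\epsilon^{-2},\sqrt D/\epsilon\}$ calls, up to polylogarithmic factors. This is the same crossover as in $\Lambda$. Their algorithm must learn an unknown state. Our observable already knows the whole encoding and may have large norm, so their lower bound does not imply ours.

Several ingredients are borrowed:

- The polynomial method is due to Beals et al. (2001), and Casimir-type bounds on Fisher information are familiar from $\mathrm{SU}(D)$ estimation (Imai and Fujiwara, 2007).
- The last step of the lower bound follows the noise-fitting bounds of Muthukumar et al. (2020) and Holzmüller (2021).
- The state $\Theta_V$ is a gradient-estimation state (Jordan, 2005; van Apeldoorn et al., 2023). Random Fourier features (Rahimi and Recht, 2007) were used to build embedding kernels by Gil-Fuster et al. (2024).
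- Spectral reweighting comes from probabilistic metrology (Gendra et al., 2013; Chiribella et al., 2013).
- Products of localized interpolants are used in super-resolution (Li and Liao, 2021).

## 4 Illustration of the Query Regimes

The table specializes the results to the cosine setting. Here $q^\circ=\min\{n^{2/d},2^{s/2}n^{1/d}\}$, and $a\ge1$ is fixed.

| Requirement | Necessary | Sufficient |
|---|---|---|
| Exact interpolation (Tomasi et al.) | none given | $q\gtrsim n^{\xi}\log n$, $\xi>4/d$ |
| Benign overfitting, fixed $B\ge B_0$ | $q\gg q^\circ$ | the same |
| Benign overfitting, $B=n^a$ | $q\gg\min\{n^{2/d}/\log n,\ n^{1/d}\sqrt{1+2^s/\log n}\}$ | the same |
| Consistent exact interpolation, $B=n^a$, $d\ge3$ | $q\gg q^\circ/\log n$ | $q\gg q^\circ\log n$ |

For fixed $B$, the threshold falls below order $n^{2/d}$ exactly when $2^s=o(n^{2/d})$. Thus coherent processing improves on parallel copies only when the base state has a classical description of size polynomial in $n$.

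## 5 Conclusion

We determined the number of black-box calls needed for benign overfitting in the cosine setting, as a function of the sample size, the register size and the readout norm. The separable state of Tomasi et al. is optimal for large registers, and a Gaussian global encoding is optimal for small ones.

The results have three limits. We count calls and ignore all other gates. For exact interpolation, logarithmic gaps remain and our upper bound needs $d\ge3$. Finally, the lower bound concerns embeddings that call the encoding only at the input being embedded. Calls at a reference input would expose the hidden directions of the hard instance.

# Supplementary Material

## A The Hard Encoding

Put $b_0=|0^s\rangle$, and let $(b_a)_{a\in\{0,1\}^d\setminus\{0\}}$ be a uniformly random orthonormal family in $b_0^\perp$. Let $U$ be an independent Haar unitary. For orthonormal vectors $u,v$, write $H_{u,v}=|u\rangle\langle v|+|v\rangle\langle u|$. Define

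$$H_j=\sum_{a:\,a_j=0}H_{b_a,\,b_{a+e_j}},\qquad V(x)=U\exp\Big(-i\sum_{j=1}^dx^{(j)}H_j\Big).$$

On the span of the $b_a$, the operator $H_j$ acts as Pauli $X$ on the $j$th bit. It vanishes on the orthogonal complement. Hence the $H_j$ commute and have eigenvalues in $\{0,\pm1\}$, and $V$ is a hidden angle encoding with $J|a\rangle=Ub_a$.

## B Auxiliary Results on the Spectrum

Throughout this appendix we condition on the sample, so the embedding is fixed.

Let $\mathcal P_q$ be the space of maps from $\mathrm U(D)$ to the workspace that are polynomials of degree at most $q$ in the entries of $V$ and $\overline V$. Give it the $L^2$ inner product of Haar measure. The map $\Phi:V\mapsto\Phi_V$ is a unit vector in $\mathcal P_q$.

Right translation, $(\mathcal T(g)P)(V)=P(Vg)$, is a unitary representation on $\mathcal P_q$. Define $L$ by $\mathcal T(e^X)=e^{L(X)}$ for anti-Hermitian $X$, and extend it complex linearly. Then $L$ preserves commutators and adjoints.

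**Lemma B.1.** For Hermitian $H$, we have $\|L(H)\|\le q\|H\|$. For the matrix units $E_{jl}$ of any orthonormal basis,

$$\sum_{j,l}L(E_{jl})^\dagger L(E_{jl})\preceq q(D+q-1)I .$$

*Proof.* The space $\mathcal P_q$ is spanned by matrix coefficients of $g^{\otimes m}\otimes\bar g^{\otimes m'}$, with $m+m'\le q$, multiplied by workspace vectors. It is therefore a quotient of a direct sum of these representations. Both claims concern eigenvalues of self-adjoint operators, so it suffices to check them on each tensor representation.

There, $L(A)$ is the sum of $A$ acting on each of the first $m$ factors and $-A^\top$ acting on each of the others. This gives the first claim.

The second sum does not depend on the basis, so we expand it in the standard one. Each single factor contributes $DI$. Each ordered pair of factors of the same type contributes a swap. Each ordered pair of opposite types contributes $-|\Omega\rangle\langle\Omega|$, where $|\Omega\rangle=\sum_j|jj\rangle$. The total is at most $qD+q(q-1)$. ∎

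**Lemma B.2.** Let $u$ be a unit vector. Let $v$ be uniform on the unit sphere of a subspace of $u^\perp$ of complex dimension $N\ge D/2$. For every unit $P\in\mathcal P_q$ and real $t$,

$$\mathbb E_v\big\langle P,e^{tL(H_{u,v})}P\big\rangle\le e^{5\Lambda t^2/2}.$$

*Proof.* Put $\tau=\tanh t$, $h=|u\rangle\langle u|-|v\rangle\langle v|$ and $A_v=L(|v\rangle\langle u|)$. In the basis $(u,v)$,

$$\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}=\begin{pmatrix}1&\tau\\0&1\end{pmatrix}\begin{pmatrix}1/\cosh t&0\\0&\cosh t\end{pmatrix}\begin{pmatrix}1&0\\ \tau&1\end{pmatrix}.$$

Finite-dimensional representations of $\mathfrak{sl}_2(\mathbb C)$ integrate to $\mathrm{SL}_2(\mathbb C)$, so

$$e^{tL(H_{u,v})}=e^{\tau A_v^\dagger}\,e^{-(\log\cosh t)L(h)}\,e^{\tau A_v}.$$

Since $\|L(h)\|\le q$ and $\log\cosh t\le t^2/2$,

$$\langle P,e^{tL(H_{u,v})}P\rangle\le e^{qt^2/2}\,\|e^{\tau A_v}P\|^2 . \tag{5}$$

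Choose an orthonormal basis $(e_j)_{j\le N}$ of the subspace, and write $A_v=\sum_jv_jA_j$ with $A_j=L(|e_j\rangle\langle u|)$. The $A_j$ commute because $e_j\perp u$. By Lemma B.1, $\sum_jA_j^\dagger A_j\preceq D\Lambda I$. The moments of a uniform unit vector are

$$\mathbb E\big[\bar v_{j_1}\cdots\bar v_{j_m}v_{l_1}\cdots v_{l_m}\big]=\frac{\sum_{\varsigma\in S_m}\prod_{r}\delta_{j_r,l_{\varsigma(r)}}}{N(N+1)\cdots(N+m-1)}.$$

By commutativity, all $m!$ permutations contribute equally to $\mathbb E\|A_v^mP\|^2$. Summing over one index at a time,

$$\mathbb E\|A_v^mP\|^2\le\frac{m!}{N^m}\sum_{j_1,\dots,j_m}\|A_{j_1}\cdots A_{j_m}P\|^2\le m!\,(2\Lambda)^m .$$

The law of $v$ is invariant under multiplication by a phase, so terms of different degrees are orthogonal in expectation. Therefore

$$\mathbb E\|e^{\tau A_v}P\|^2=\sum_{m\ge0}\frac{\tau^{2m}}{m!^2}\,\mathbb E\|A_v^mP\|^2\le e^{2\Lambda t^2}.$$

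Combine this with (5) and $q\le\Lambda$. ∎

The operators $L(H_j)$ commute and have integer eigenvalues in $[-q,q]$. Let $\Pi_\omega$ be their joint spectral projections. Then

$$\Phi_{V(x)}=\sum_{\omega\in\mathbb Z^d,\ |\omega|_\infty\le q}e^{-i\omega\cdot x}\,(\Pi_\omega\Phi)(U). \tag{6}$$

**Lemma B.3.** The tail mass $\zeta_w:=\mathbb E\sum_{|\omega|_\infty>w}\|\Pi_\omega\Phi\|^2$ is zero for $w\ge q$. For all $w>0$,

$$\zeta_w\le2d\exp\Big(-\frac{w^2}{4^{d+1}\Lambda}\Big).$$

*Proof.* The first claim follows from the eigenvalue range. For the second, $H_j$ is a sum of $m=2^{d-1}$ commuting terms $H_{b_a,b_{a+e_j}}$. Convexity in a joint eigenbasis gives

$$e^{tL(H_j)}\preceq\frac1m\sum_{a:\,a_j=0}\exp\big(mt\,L(H_{b_a,b_{a+e_j}})\big).$$

Given $b_a$, the vector $b_{a+e_j}$ is uniform on the sphere of $\{b_0,b_a\}^\perp$. That space has dimension at least $D-2\ge D/2$. Lemma B.2 yields

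$$\mathbb E\sum_\omega e^{t\omega_j}\|\Pi_\omega\Phi\|^2\le e^{5m^2\Lambda t^2/2}\le e^{4^d\Lambda t^2}.$$

Apply the Chernoff bound to each sign of each coordinate. ∎

## C Proof of the Main Theorem

We prove Theorem 3.3 for the encoding of Appendix A. Convolutions are taken with respect to $\mu$. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$.

For an integer $w\ge1$, let $\varphi_w$ be the $d$-fold product of the de la Vallée Poussin kernel. Its $L^1$ norm is at most $3^d$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|\omega|_\infty\le w$, and vanish for $|\omega|_\infty\ge2w$. Put $c_d=1+3^d$ and choose

$$w=\min\big\{q,\lceil C\sqrt{\Lambda\log B}\,\rceil\big\}.$$

By Lemma B.3, a large enough $C=C(d,\sigma,\delta)$ ensures

$$B^2c_d^4\,\zeta_w\le\delta\sigma^2/300,\qquad w=O(W). \tag{7}$$

**Approximating all predictors at once.** Write $\Phi_x=\Phi_{V(x)}$, and let $\widetilde\Phi=\varphi_w*\Phi$, with convolution in $x$. Define

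$$\eta_0(x)=c_d\|\Phi_x-\widetilde\Phi_x\|,\qquad\eta=\eta_0+|\varphi_{4w}|*\eta_0 .$$

These functions do not depend on $M$. Condition on the sample. By (6) and the orthogonality of the $\Pi_\omega\Phi$ under Haar measure, $\mathbb E\,\eta_0(x)^2\le c_d^2\zeta_w$ at every $x$. Minkowski's inequality then gives $\mathbb E\,\eta(x)^2\le c_d^4\zeta_w$ at every $x$, including the training points.

Let $\|M\|\le B$, $f=f_M$ and $f_0(x)=\langle\widetilde\Phi_x|M|\widetilde\Phi_x\rangle$. Since $\|\widetilde\Phi_x\|\le3^d$, we have $|f-f_0|\le B\eta_0$. Set

$$g=\varphi_{4w}*(f-f^\star).$$

Convolution with $\varphi_{4w}$ fixes both $f_0$ and $f^\star$. Hence $f-f^\star-g=(f-f_0)-\varphi_{4w}*(f-f_0)$, and

$$|f-f^\star-g|\le B\eta,\qquad\|g\|_{L^2(\mu)}^2\le\mathcal E(f). \tag{8}$$

The frequencies of $g$ satisfy $|\omega|_\infty<8w$.

**A good event.** Define

$$Z=\sum_{|\omega|_\infty<8w}\Big|\frac1n\sum_{i}\varepsilon_ie^{i\omega\cdot x_i}\Big|^2,\qquad\text{so that}\qquad\mathbb EZ\le\frac{(16w)^d\sigma^2}n .$$

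Each of the following events has probability at least $1-\delta/3$:

$$\|\varepsilon\|_n\ge0.9\,\sigma,\qquad B\|\eta\|_n\le0.1\,\sigma,\qquad Z\le\frac{3(16w)^d\sigma^2}{\delta n}.$$

The first bound follows from Hoeffding's inequality for $n\ge n_0$. The other two follow from Markov's inequality, using (7) for the second. None of the events involves $M$. Assume that all three hold.

**The cost of fitting the noise.** If $\widehat{\mathcal L}(f)\le\sigma^2/4$, then (8) gives $\|g-\varepsilon\|_n\le0.6\,\sigma$. Therefore

$$\langle g,\varepsilon\rangle_n\ge\|\varepsilon\|_n\big(\|\varepsilon\|_n-0.6\,\sigma\big)\ge\sigma^2/4 .$$

Expanding $g$ in Fourier series and applying Cauchy-Schwarz gives $\langle g,\varepsilon\rangle_n^2\le Z\|g\|_{L^2(\mu)}^2$. We conclude that

$$\mathcal E(f)\ge\frac{\sigma^4}{16Z}\ge\frac{\delta\sigma^2n}{48\,(16w)^d}\ge c\,\frac n{W^d}.\qquad∎$$

## D Proof of the Matching Upper Bound

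In this appendix, constants depend only on $d$.

**Lemma D.1.** For $q\ge2$ there is a $(q-1)$-query embedding $\Gamma_V$ with the following property. For each hidden angle encoding and each $B\ge2$, there are a linear map $F$ and unit vectors $\Psi_x$ such that, for all $x$,

$$\|F\|^2\le C\sqrt B,\qquad\|F\Gamma_{V(x)}-\Psi_x\|\le Cq^{-d},\qquad\int|\langle\Psi_x|\Psi_z\rangle|\,d\mu(z)\le CW^{-d}.$$

*Proof.* Let $q_0$ be an absolute constant, fixed in Case 2.

*Case 1: $q\le\max\{D,q_0\}$.* Take $\Gamma_V=(V|0^s\rangle)^{\otimes m}$ with $m=q-1$. Expanding in the eigenbasis of Pauli $X$ gives orthonormal vectors $|e_a\rangle$, independent of $x$, with

$$\Gamma_{V(x)}=\sum_{a\in\{0,\dots,m\}^d}\sqrt{p_a}\,e^{i(2a-m\mathbf 1)\cdot x}|e_a\rangle,\qquad p_a=\prod_j2^{-m}\binom m{a_j}.$$

Let $\mathsf h$ be the binary entropy. The standard estimates $\binom ml\ge e^{m\mathsf h(l/m)}/\sqrt{2m}$ and $\log2-\mathsf h(1/2+t)\le4t^2$ give

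$$2^{-m}\binom ml\ge\frac{e^{-4(l-m/2)^2/m}}{\sqrt{2m}} .$$

Set

$$w=\Big\lceil\frac{\min\{m,\sqrt{m\log B}\}}{4\sqrt d}\Big\rceil,\qquad\chi_a=\prod_j\frac1w\Big(1-\frac{|a_j-\lfloor m/2\rfloor|}{w}\Big)_+ .$$

Then $\chi$ is a probability distribution on $\{0,\dots,m\}^d$, supported where all $|a_j-m/2|\le w$. Let $F=\sum_a\sqrt{\chi_a/p_a}\,|e_a\rangle\langle e_a|$ and $\Psi_x=F\Gamma_{V(x)}$. Since $w\ge c\sqrt m$ and $4dw^2/m\le\frac12\log B+8d$,

$$\|F\|^2\le(\sqrt{2m}/w)^d\,e^{4dw^2/m}\le C\sqrt B .$$

The modulus $|\langle\Psi_x|\Psi_z\rangle|$ is a product of Fejér kernels, each divided by $w$, so its integral is $w^{-d}$. In this case $\Lambda=O(m)$, hence $W=O(w)$.

*Case 2: $q>\max\{D,q_0\}$.* Apply Lemma 3.2 with

$$R=(2C_0+1)\sqrt D,\qquad T=c_1q/\sqrt D,\qquad\epsilon=e^{-c_1q}.$$

For a small absolute constant $c_1\le1$, this uses at most $q-1$ queries. Choose $q_0$ so that $e^{-c_1q_0}<1/2$.

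Let $\mathcal S$ be the real span of the $\rho_x$, which has dimension $r=3^d$. Write $G=g+G'$ with $g\in\mathcal S$ and $G'\perp\mathcal S$. Under $\gamma$ these parts are independent, and $\mathbb E\|G'\|\le C_0\sqrt D$ by Jensen's inequality and (2). If $\|g\|_{\rm HS}\le\sqrt D$, Markov's inequality gives $\mathbb P(\|g+G'\|\le R)\ge1/2$. The density $p$ of $g$ under $\nu_R$ therefore satisfies

$$p(g)\ge\tfrac12(2\pi)^{-r/2}e^{-\|g\|_{\rm HS}^2/2}\qquad\text{when }\|g\|_{\rm HS}\le\sqrt D .$$

Fix a smooth radial probability density $\chi_1$ supported in the unit ball of $\mathbb R^r$. Put

$$\ell=c_1\min\{D,\log B\},\qquad\chi(g)=\ell^{-r/2}\chi_1(g/\sqrt\ell).$$

Let $F$ be multiplication by $\sqrt{\chi(g)/p(g)}$, and let $\Psi_x=F\Theta_{V(x)}\otimes|0\rangle$. These are unit vectors. Since $\ell\ge c_1\log 2$,

$$\|F\|^2\le Ce^{\ell/2}\le C\sqrt B,\qquad\|F\Gamma_{V(x)}-\Psi_x\|\le Ce^{c_1q/4-c_1q}\le C'q^{-d}.$$

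The overlap is the Fourier transform of $\chi_1$ at $T\sqrt\ell\,(\rho_z-\rho_x)$. Smoothness of $\chi_1$ gives

$$|\langle\Psi_x|\Psi_z\rangle|\le C\big(1+T\sqrt\ell\,\|\rho_x-\rho_z\|_{\rm HS}\big)^{-d-1}.$$

Moreover,

$$\|\rho_x-\rho_z\|_{\rm HS}^2\ge2\max_j\sin^2(x^{(j)}-z^{(j)})\ge c\operatorname{dist}(x-z,\pi\mathbb Z^d)^2 .$$

The integral is thus at most $C(T\sqrt\ell)^{-d}$. Finally, $\Lambda\le2q^2/D$ gives $T^2\ell\ge c_1^3W^2/2$. ∎

**Proof of Theorem 3.4.** Use the embedding $V|0^s\rangle\otimes\Gamma_V$. For the local part, take the projection estimator

$$u(x)=\frac1n\sum_iy_i\prod_j\big(1+2\cos(2x^{(j)}-2x_i^{(j)})\big).$$

It is unbiased for $f^\star$. Since $|y_i|\le2$, it satisfies $\|u\|_k\le C$ and $\mathbb E\,\mathcal E(u)\le C/n$. It is represented by an observable $M_L$ of norm at most $C$, and the residuals $r_i=y_i-u(x_i)$ are bounded by $C$.

For the global part, define

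$$S_i=\sum_{j\ne i}|\langle\Psi_{x_i}|\Psi_{x_j}\rangle|,\qquad N=\sum_{i:\,S_i\le1/2}r_i\,|\Psi_{x_i}\rangle\langle\Psi_{x_i}|,\qquad v(x)=\langle\Psi_x|N|\Psi_x\rangle .$$

By Gershgorin's theorem, the Gram matrix of the selected vectors has norm at most $3/2$. Hence $\|N\|\le C$. Lemma D.1 gives

$$\mathbb ES_i\le\frac{Cn}{W^d},\qquad\int v^2\,d\mu\le C\int|v|\,d\mu\le\frac{C'n}{W^d}.$$

If $S_i\le1/2$, then $|v(x_i)-r_i|\le CS_i$. Otherwise $|v(x_i)-r_i|\le C$. In both cases $(v(x_i)-r_i)^2\le CS_i$. Thus $u+v$ satisfies both error bounds of the theorem.

Finally, set $M=M_L\otimes I+I\otimes F^\dagger NF$, compressed to the workspace. Then $\|M\|\le C\sqrt B\le B$ for $B\ge B_0$. Also $|f_M-u-v|\le Cq^{-d}$ everywhere. Since $W\le q$, this difference changes only the constants. ∎

## E Ridgeless Regression for Arbitrary Encodings

We prove Theorem 3.6. Constants depend only on $(C_\mu,\beta)$, and $n$ is large. Write $\Delta=1-k$. Splitting (4) into dyadic shells gives, uniformly in $z$,

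$$\int e^{-Q\Delta(x,z)}d\mu(x)\le CQ^{-\beta/2},\qquad\int_{\Delta(x,z)\le t}\frac{d\mu(x)}{\Delta(x,z)}\le Ct^{\beta/2-1}. \tag{9}$$

The second estimate uses $\beta>2$.

**The global kernel.** Use the cheaper of two embeddings. The first is the $Q$-fold tensor power, for which we set $\kappa_m=k^m$. The second is that of Lemma 3.2 with

$$T^2=Q/2,\qquad R=C_0\sqrt D+\sqrt{10\log n},\qquad\epsilon=n^{-5},$$

for which we set $\kappa_m=e^{-m\Delta}$. Since $Q\ge\log n$, the second embedding makes $O(\sqrt{Q(D+\log n)})$ queries. By (2), its overlaps are within $4n^{-5}$ of (3).

In both cases, the $\kappa_m$ are positive semidefinite kernels with unit diagonal, and

$$\kappa_m\kappa_{m'}=\kappa_{m+m'},\qquad0\le\kappa_m\le e^{-m\Delta},\qquad|\kappa-\kappa_Q|\le n^{-4}. \tag{10}$$

Let $K$, $K_G$ and $K_0$ be the Gram matrices of $k$, $\kappa$ and $\kappa_Q$.

**Lemma E.1.** With probability tending to one, $K_G$ is invertible. Moreover,

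$$\Xi:=\operatorname{Tr}K_G^{-1}-n=O_{\mathbb P}(n\theta+1).$$

*Proof.* Write $\Delta_{ij}=\Delta(x_i,x_j)$, and put

$$t=\frac{6\log n}Q,\qquad j_n=\lceil\log n\rceil,\qquad m=\Big\lfloor\frac Q{2j_n}\Big\rfloor,\qquad\mathcal N_i=\{j\ne i:\Delta_{ij}\le t\}.$$

Then $1/m\le Ct$. By (4), $\mathbb P(|\mathcal N_i|\ge j_n)\le(C\theta)^{j_n}\le n^{-2}$. We may therefore assume that all $|\mathcal N_i|\le j_n$.

For $j\in\mathcal N_i$, let $c_{ij}=\kappa_m(x_i,x_j)$, which is less than one almost surely. Define

$$f_{ij}=\frac{\kappa_m(\cdot,x_i)-c_{ij}\,\kappa_m(\cdot,x_j)}{1-c_{ij}^2}.$$

This function equals $1$ at $x_i$ and $0$ at $x_j$. Its squared norm in $\mathcal H_{\kappa_m}$ is $(1-c_{ij}^2)^{-1}\le1+1/(2m\Delta_{ij})$. Set

$$h_i=\kappa_{Q-m|\mathcal N_i|}(\cdot,x_i)\prod_{j\in\mathcal N_i}f_{ij},\qquad a_i=\prod_{j\in\mathcal N_i}\Big(1+\frac1{2m\Delta_{ij}}\Big).$$

RKHS norms are submultiplicative under products of kernels, so $\|h_i\|_{\kappa_Q}^2\le a_i$. We have $h_i(x_i)=1$, and $h_i$ vanishes at the neighbors of $x_i$. At every other training point,

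$$|h_i(x_j)|\le\sqrt{a_i}\,e^{-Qt/2}=\sqrt{a_i}\,n^{-3}.$$

Conditional independence given $x_i$, together with (9), yields

$$1\le\mathbb Ea_i\le\exp\big(Cnt^{\beta/2-1}/m\big)\le e^{C\theta}.$$

Since $a_i\ge1$, it follows that $\sum_ia_i=n+O_{\mathbb P}(n\theta)$. In particular $\sum_ia_i\le2n$ with probability tending to one.

On this event, the matrix $P=(h_i(x_j))_{j,i}$ satisfies $\|P-I\|_{\rm HS}^2\le2n^{-4}$. Evaluation at the sample is thus surjective on $\mathcal H_{\kappa_Q}$, so $K_0$ is invertible. The minimum-norm property of kernel interpolation, applied to each column of $P$, gives

$$\operatorname{Tr}(P^\top K_0^{-1}P)\le\sum_ia_i .$$

Hence $\operatorname{Tr}K_0^{-1}\le\sum_ia_i+O(1/n)\le3n$. By (10),

$$K_G\succeq K_0-n^{-3}I\succeq(1-3n^{-2})K_0 .$$

So $K_G$ is invertible and $\operatorname{Tr}K_G^{-1}\le\sum_ia_i+O(1/n)$. Finally, $\Xi\ge0$ because $\operatorname{Tr}K_G=n$. ∎

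When $K_G$ is invertible, so is $K+\lambda K_G$, and $\hat f$ interpolates exactly. We can write $\hat f=u+v$, where $(u,v)$ minimizes $\lambda\|u\|_k^2+\|v\|_\kappa^2$ among pairs whose sum interpolates.

**Bounding the global part.** Compare $(u,v)$ with the pair formed by $f^\star$ and the minimum-norm interpolant of the noise. This gives

$$\lambda\|u\|_k^2+\|v\|_\kappa^2\le\lambda+\varepsilon^\top K_G^{-1}\varepsilon=O_{\mathbb P}(n).$$

Thus $\hat f$ is represented by an observable of norm at most $\|u\|_k+\|v\|_\kappa=O_{\mathbb P}(\sqrt n)$. Schur's test, with (9) and (10), gives

$$\|v\|_{L^2(\mu)}^2\le\|v\|_\kappa^2\,\sup_z\int\kappa(x,z)\,d\mu(x)=O_{\mathbb P}(\theta+n^{-3}). \tag{11}$$

**Bounding the local part.** Let $S:\mathcal H_k\to\mathbb R^n$ be evaluation at the sample, and put $\mathcal A=\lambda I+S^*K_G^{-1}S$. Eliminating $v$ shows that $e=u-f^\star$ satisfies

$$e=\mathcal A^{-1}\big(S^*K_G^{-1}\varepsilon-\lambda f^\star\big).$$

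Taking the expectation over the noise,

$$\mathbb E_\varepsilon\langle e,\mathcal Ae\rangle_k\le\lambda+\operatorname{Tr}\big(K_G^{-1}S\mathcal A^{-1}S^*K_G^{-1}\big).$$

Let $g_l$ be the eigenvalues of $K_G$. Since $\sum_lg_l=n$, we have $\Xi=\sum_l(1-g_l)^2/g_l$. Evaluate the trace in the eigenbasis of $K_G$. Where $g_l<1/2$, use $S\mathcal A^{-1}S^*\preceq K_G$. Elsewhere, use $S\mathcal A^{-1}S^*\preceq K/\lambda$. The trace is then at most $4\Xi+4n/\lambda$, so

$$\langle e,\mathcal Ae\rangle_k=O_{\mathbb P}(\lambda),\qquad\|e\|_k^2=O_{\mathbb P}(1). \tag{12}$$

Let $\mathcal I$ be the set of rows of $K_G$ whose off-diagonal sum is at most one. By (9), (10) and Markov's inequality, $\mathbb E|\mathcal I^c|\le Cn\theta+1$. The principal submatrix on $\mathcal I$ has norm at most two. By the Schur complement formula,

$$z^\top K_G^{-1}z\ge\frac12\sum_{i\in\mathcal I}z_i^2\qquad\text{for all }z\in\mathbb R^n .$$

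Together with (12), this gives

$$\sum_ie(x_i)^2\le2\langle e,\mathcal Ae\rangle_k+|\mathcal I^c|\,\|e\|_k^2=O_{\mathbb P}(\lambda).$$

Since $k(x,x)=1$, the empirical and population covariance operators on $\mathcal H_k$ satisfy $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le1/n$. Therefore

$$\|e\|_{L^2(\mu)}^2\le\frac1n\sum_ie(x_i)^2+\|\widehat\Sigma-\Sigma\|\,\|e\|_k^2=O_{\mathbb P}(n^{-1/2}+\theta).$$

Combining this with (11) proves Theorem 3.6. ∎
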